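# Overshoot of Sharpened Kernel Regression at a Fixed Waypoint: A Universal Law and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

A route can be drawn through a fixed waypoint by giving that point a large weight in a Nadaraya–Watson fit, and smoothing bias can be reduced by $M$ steps of data sharpening. This paper asks how the two devices interact. We consider one waypoint, a regular one-dimensional design, and a continuous, symmetric, unimodal kernel $K$. The sample size and the relative weight of the waypoint tend to infinity with $M$ fixed, and all growth rates in $M$ refer to this limit.

For the Gaussian kernel and all compactly supported kernels, moving the waypoint by one unit moves a nearby point of the route the *opposite* way by $(2M+1)!!/(2M)!!-1$ units. This equals $1/2$, $7/8$ and $19/16$ for the first three steps. For the Gaussian and triangular kernels, among others, the variance constant at that point is asymptotic to $4K(0)M/\pi$. If $K$ has exponential tails of rate $\kappa$ and a positive Fourier transform with exponential decay rate $b$, there is a phase transition: the overshoot is bounded for $\kappa b<\pi$ and equals $M^{1/2-\pi/(2\kappa b)+o(1)}$ for $\kappa b>\pi$. Kernels of tail rate zero, such as the Cauchy kernel, have no limiting overshoot.

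## Introduction

Roads and railways must often pass through prescribed locations. Du et al. (2026) treated this requirement as a regression problem. Their adaptive Nadaraya–Watson (ANW) estimator multiplies the kernel weight of a waypoint by a parameter $\lambda$, and their DS–ANW estimator adds iterated data sharpening with the same weights. In a railway application they observed an overshoot of DS–ANW, which they attributed to sparse stations. Their asymptotic theorems concern the unsharpened estimator.

Without waypoints, sharpening is well understood. One step is the twicing of Tukey (1977), and Choi et al. (2000) developed data sharpening for regression. The iterated procedure coincides with $L_2$ boosting (Bühlmann and Yu 2003). Park et al. (2009) proved that, given enough smoothness, each step gains two powers of the bandwidth in the interior bias of the Nadaraya–Watson estimator and preserves the order of its variance. Chen et al. (2025) obtained such bias reduction for local constant and local linear fits, and Chang and Braun (2026) extended it to derivatives. On a fixed data set, positive definite kernels give a stable iteration (Di Marzio and Taylor 2008), while other kernels can diverge (Cornillon et al. 2008).

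These results do not describe the fit near a point that outweighs all its neighbours, which is the situation a waypoint is meant to create. We therefore ask: *when the waypoint is moved to one side, how far does the sharpened route swing to the other?* We show that a large swing needs neither sparse data nor a kernel that fails to be positive definite. For light-tailed kernels, its value at one particular location does not depend on the kernel. For exponential tails and a positive Fourier transform, its growth is governed by the product of the decay rates of the kernel and of that transform.

The proofs use the fluctuation identities of Sparre Andersen (1954), Spitzer (1956) and Baxter (1958). For exponential tails, the limiting operator is of the "smooth transition" type introduced by Cherskii (1970), and reducing it to a difference equation in a strip is his idea. Our contribution is the connection with waypoint regression and the analysis of the iterates, which gives the overshoot law, the variance law and the threshold $\pi$.

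The Modelling section defines the estimator and its overshoot. The Asymptotic Properties section states the assumptions and three theorems, and the Numerical Properties section evaluates them for familiar kernels. A conclusion and a discussion follow. All proofs are in the Appendix.

## Modelling

### Estimation with One Fixed Waypoint

We observe $Y_i=m(X_i)+\varepsilon_i$ at design points $X_1,\dots,X_n\in[0,1]$. A waypoint $(x_0,Y_0)$ with $x_0\in(0,1)$ is added to the data. The value $Y_0$ is deterministic and need not equal $m(x_0)$. For $g=(g_0,\dots,g_n)$, the ANW smoother is

$$
Sg(x)=\frac{\lambda K\!\left(\frac{x-x_0}{h}\right)g_0+\sum_{i=1}^nK\!\left(\frac{x-X_i}{h}\right)g_i}{\lambda K\!\left(\frac{x-x_0}{h}\right)+\sum_{i=1}^nK\!\left(\frac{x-X_i}{h}\right)}.
$$

Powers of $S$ are formed by evaluating at $x_0,X_1,\dots,X_n$ and smoothing again.

### Data Sharpening and Overshoot

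DS–ANW sets $Y^{(0)}=Y$, updates $Y^{(k+1)}=Y+(I-S)Y^{(k)}$, and returns $\hat m_M=SY^{(M)}$. With $N=M+1$ and $\alpha_k=(-1)^{k-1}\binom Nk$,

$$
\hat m_M(x)=\sum_{k=1}^N\alpha_kS^kY(x)=w_0(x)Y_0+\sum_{i=1}^nw_i(x)Y_i,\qquad \sum_{i=0}^nw_i(x)=1. \tag{1}
$$

Moving the waypoint by $\Delta$ moves the route by $w_0(x)\Delta$. We call $\sup_{x\in[0,1]}\{-w_0(x)\}$ the **overshoot**. For $M=0$ all weights are nonnegative.

### The Plateau and Its Edge

Let $f$ be the design density. Define the relative weight $a$ and a radius $L>0$ by

$$
a=\frac{\lambda}{nhf(x_0)},\qquad aK(L)=1.
$$

Within distance $hL$ of $x_0$, the waypoint outweighs the data and the fit flattens into a plateau. Residuals there are barely fitted, so sharpening adds them to the responses again at every step. The inflated responses then affect the fit just outside. This is why we study the edge points $x_0\pm hL$.

## Asymptotic Properties

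Write $\hat g(\omega)=\int e^{i\omega v}g(v)\,dv$ for the Fourier transform.

**Assumption 1 (Bandwidth and design).** We have $h\to0$ and $nh\to\infty$. For a continuous positive density $f$ on $[0,1]$, uniformly over intervals $J\subset[0,1]$ of length at most $h$,

$$
\#\{i:X_i\in J\}=n\int_Jf+o(nh).
$$

**Assumption 2 (Kernel).** $K$ is a continuous even probability density, nonincreasing on $[0,\infty)$. It has a tail rate $\kappa\in[0,\infty]$, meaning that

$$
K(u+v)/K(u)\to e^{-\kappa v}\quad(u\to\infty)\qquad\text{for every }v>0.
$$

Compactly supported kernels are assigned $\kappa=\infty$.

**Assumption 3 (Waypoint weight).** We have $a\to\infty$, and $aK(\epsilon/h)\to0$ for every $\epsilon>0$.

**Assumption 4 (Errors).** The errors are independent, with mean zero and variance $\sigma^2$.

Assumption 1 holds for equally spaced points. By Bernstein's inequality, it also holds almost surely for an independent sample from $f$ if $nh/\log n\to\infty$. In that case all statements are conditional on the design.

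Assumption 3 makes the waypoint dominant locally and negligible at any fixed distance. For ANW, $w_0(x_0)\to1$ if and only if $a\to\infty$, so this is the regime in which a waypoint off the trend is met. It differs from the condition $\lambda/(nh^4)\to0$ of Du et al. (2026), which gives $a\to0$.

The first theorem identifies the limiting shape of the edge. For $0<\kappa<\infty$ put $\theta(v)=(1+e^{-\kappa v})^{-1}$, and for $\kappa=\infty$ put $\theta=\mathbf 1_{(0,\infty)}$. Define

$$
Wg=\theta\cdot(K*g),\qquad r_M=(I-W)^{N}1,\qquad \Omega_M=\sup_v\{-r_M(v)\}.
$$

Let $K_{M,v}$ be the equivalent kernel defined by $\{I-(I-W)^N\}g(v)=\int K_{M,v}\,g$.

**Theorem 1 (Edge profile).** *Under Assumptions 1–4, fix $M$ and let $n\to\infty$.*

*(a) We have $w_0(x_0)\to1$. The overshoot tends to $\Omega_M$ if $\kappa>0$, and to zero if $\kappa=0$.*

*(b) Let $\kappa>0$ and $x=x_0\pm h(L+v)$, where $v$ is fixed, and $v>0$ if $\kappa=\infty$. Then*

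$$
w_0(x)\to r_M(v),\qquad nhf(x_0)\operatorname{Var}\hat m_M(x)\to\sigma^2\int K_{M,v}^2.
$$

*If $m$ is Lipschitz, then at these points*

$$
\hat m_M(x)-m(x)=w_0(x)\{Y_0-m(x)\}+O_p\{h+(nh)^{-1/2}\}. \tag{2}
$$

Thus $r_M$ describes the leading error when $Y_0\ne m(x_0)$. It also matters for a waypoint on the true curve. Take the Gaussian kernel, $h\asymp n^{-1/5}$, $m\in C^1$ and $Y_0=m(x_0)$. At the right edge, (2) becomes $-hL\{m'(x_0)r_M(v)+o_p(1)\}$, with $L\sim\sqrt{2\log a}$.

The next theorem treats light tails, which include the Gaussian kernel and all compactly supported kernels.

**Theorem 2 (Universal law).** *Suppose that Assumption 2 holds with $\kappa=\infty$.*

*(a) For every $M\ge0$,*

$$
r_M(0+)=1-c_M,\qquad c_M=\frac{(2M+1)!!}{(2M)!!}=(2M+1)\binom{2M}{M}4^{-M}.
$$

*In particular, $\Omega_M\ge c_M-1\sim2\sqrt{M/\pi}$.*

*(b) If also $0\le\hat K(\omega)\le C/(1+\omega^2)$, then as $M\to\infty$,*

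$$
\Omega_M=O(\sqrt M\log M),\qquad \int K_{M,0+}^2\sim\frac{4K(0)}{\pi}M.
$$

Part (b) covers the Gaussian and triangular kernels. Without a waypoint, the interior variance constant is $(2\pi)^{-1}\int\{1-(1-\hat K)^N\}^2$. Under the hypothesis of (b) this is $o(M)$, and for the Gaussian kernel it has order $\sqrt{\log M}$. A single waypoint turns that slow growth into linear growth.

Exponential tails soften the edge of the plateau. The last theorem determines when the softening is enough.

**Theorem 3 (Phase transition).** *Suppose that Assumption 2 holds with $0<\kappa<\infty$, that $\hat K>0$, and that*

$$
-\omega^{-1}\log\hat K(\omega)\to b\in[0,\infty)\qquad(\omega\to\infty).
$$

*Then the following hold as $M\to\infty$.*

*(a) If $\kappa b<\pi$, the shifted profile $r_M(v-\kappa^{-1}\log M)$ converges uniformly in $v$ to a bounded function. Hence $\Omega_M$ has a finite limit.*

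*(b) If $\kappa b=\pi$, then $\Omega_M=O(M^\epsilon)$ for every $\epsilon>0$.*

*(c) If $\kappa b>\pi$, then*

$$
\Omega_M=M^{\gamma+o(1)},\qquad \gamma=\frac12-\frac{\pi}{2\kappa b}.
$$

The product $\kappa b$ is unchanged by rescaling $K$, so the bandwidth cannot alter the phase. Below the threshold, the edge retreats toward the waypoint and approaches a fixed shape. Above it, the overshoot grows as a power of $M$, although the kernel is positive definite.

## Numerical Properties

All values in this section come from closed formulas. No simulation is involved.

**Table 1.** Limiting swing at the edge, per unit displacement of the waypoint, for $\kappa=\infty$.

| $M$ | 0 | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| $c_M-1$ | 0 | 0.500 | 0.875 | 1.188 | 1.707 | 2.700 |

The effect is present at moderate weights. Take $K(u)=(1-|u|)_+$ and $M=1$, and hold $a$ fixed. The waypoint has no direct kernel weight at $x_0+h$, so (1) gives

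$$
-w_0(x_0+h)\to\int_0^1(1-y)\frac{ay}{1+ay}\,dy=\frac12-\frac{(1+a)\log(1+a)-a}{a^2}.
$$

This is $0.34$ for $a=10$ and $0.46$ for $a=100$.

The family $K(u)\propto\operatorname{sech}^pu$ crosses the transition. Its transform is proportional to $|\Gamma((p+i\omega)/2)|^2$, so $\kappa=p$ and $b=\pi/2$. The logistic kernel, $p=2$, is exactly critical.

**Table 2.** Growth of the limiting overshoot.

| Kernel | Tail parameters | Overshoot |
|---|---|---|
| Cauchy, Student | $\kappa=0$ | $0$ |
| Laplace | $\kappa b=0$ | bounded |
| $\operatorname{sech}^p$, $0<p<2$ | $\kappa b<\pi$ | bounded |
| Logistic | $\kappa b=\pi$ | $O(M^\epsilon)$ for all $\epsilon>0$ |
| $\operatorname{sech}^p$, $p>2$ | $\kappa b>\pi$ | $M^{1/2-1/p+o(1)}$ |
| Gaussian, triangular | $\kappa=\infty$ | $M^{1/2+o(1)}$ |
| Epanechnikov | $\kappa=\infty$ | at least $c_M-1$ |

## Conclusion

When a waypoint dominates locally, DS–ANW meets it asymptotically, but sharpening can distort the route nearby even on an equally spaced design. For light-tailed kernels, three steps give a limiting swing larger than the displacement of the waypoint itself. For the exponential-tailed kernels of Theorem 3, the value $\kappa b=\pi$ separates bounded overshoot from polynomial growth.

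## Discussion: A remedy and remaining questions

The overshoot can be removed by reordering the operations. One may sharpen the ordinary observations with ordinary weights and introduce the waypoint only in the final smoothing pass. The result is a convex combination of $Y_0$ and the usual sharpened fit, so $0\le w_0\le1$ for every $M$ and $\lambda$. The plateau remains.

Our growth rates let $n\to\infty$ before $M\to\infty$. We do not treat $M$ growing at a prescribed rate with $\lambda$. For the Gaussian kernel, the transition at the edge has width of order $h/\sqrt{\log a}$, so we expect the limit to be approached slowly. We also leave open whether $\Omega_M=c_M-1$ for the Gaussian kernel, and whether $\Omega_M$ is bounded at $\kappa b=\pi$. The sparse railway data of Du et al. (2026) fall outside Assumption 1, and we make no claim about that example.

## Appendix

Let $Z_0=0,Z_1,Z_2,\dots$ be the random walk with step density $K$. Then

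$$
r_M(v)=1-\sum_{k=1}^N\alpha_kW^k1(v),\qquad W^k1(v)=\mathbb E\prod_{j<k}\theta(v+Z_j). \tag{3}
$$

In particular, $r_M(-\infty)=1$ and $r_M(\infty)=0$. Assumption 2 gives $\mathbb Ee^{c|Z_1|}<\infty$ for $c<\kappa$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A. Proof of Theorem 1

Put

$$
D(x)=\sum_{i\ge1}K\!\left(\frac{x-X_i}{h}\right),\qquad \theta_n(x)=\frac{D(x)}{D(x)+\lambda K((x-x_0)/h)}.
$$

Read $S$ as a Markov transition. From $x$, it jumps to the waypoint with probability $1-\theta_n(x)$. Otherwise it takes an *ordinary step*, which goes to $X_i$ with probability $K((x-X_i)/h)/D(x)$. Let $(U_j)$ be the chain of ordinary steps.

Every interval of length $h$ contains $O(nh)$ design points. Assumption 1 and the continuity and monotonicity of $K$ therefore give the following facts.

- We have $D\ge cnh$ on $[0,1]$.
- The ordinary steps, divided by $h$, are tight uniformly in the starting point. They have bounded first absolute moments if $\kappa>0$.
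- If $U_0=x_n\to x_0$, then $D(x_n)\sim nhf(x_0)$, and $((U_j-x_n)/h)_j$ converges in law to $(Z_j)_j$.

The chain $S$ leaves the waypoint with probability $\theta_n(x_0)=O(1/a)$. Hence, uniformly in $x$,

$$
w_0(x)=1-\sum_{k=1}^N\alpha_k\,\mathbb E_x\prod_{j<k}\theta_n(U_j)+O(1/a). \tag{4}
$$

This gives $w_0(x_0)\to1$.

Now take any sequence $x_n\in[0,1]$, passing to subsequences as needed. If it stays away from $x_0$, Assumption 3 makes the expectations in (4) tend to one, so $w_0(x_n)\to0$. Otherwise $x_n\to x_0$, and by reflection we may assume $u_n=(x_n-x_0)/h\ge0$. Locally uniformly in $y$,

$$
\theta_n(x_n+hy)=\left\{1+(1+o(1))\frac{K(u_n+y)}{K(L)}\right\}^{-1}. \tag{5}
$$

Suppose $\kappa=0$. Then (5) converges to a constant $\theta_*\in[0,1]$, which is zero if $u_n$ is bounded. Thus $w_0(x_n)\to(1-\theta_*)^N\ge0$.

Suppose $\kappa>0$, and let $u_n-L\to v\in[-\infty,\infty]$. If $K$ is everywhere positive, then $L\to\infty$, and (5) converges to $\theta(v+y)$, locally uniformly away from any discontinuity of $\theta$. By (3) and (4), $w_0(x_n)\to r_M(v)$, unless $\kappa=\infty$ and $v=0$. In that case the factor with $j=0$ has some limit $\theta_*\in[0,1]$, and

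$$
w_0(x_n)\to1-\theta_*+\theta_*r_M(0+).
$$

If $K$ has support $[-R,R]$, then $L\to R$ and the same conclusions hold. Indeed, the walk cannot reach the far side of $(-R,R)$ without landing inside it, where the limiting factor is zero.

Thus every subsequential limit of $-w_0(x_n)$ is at most $\Omega_M$. Assumption 3 gives $hL\to0$, so the choice $x_n=x_0\pm h(L+v)$ is admissible and gives $-r_M(v)$. This proves (a) and the first limit in (b).

For $i\ge1$, conditioning on the last step shows that $nhf(x_0)S^k(x,i)$ is bounded. Take $x=x_0+h(L+v)$. Whenever $(X_i-x_0)/h-L\to y$, the preceding argument shows that this quantity converges to

$$
\mathbb E\Big[K(y-v-Z_{k-1})\prod_{j<k}\theta(v+Z_j)\Big],
$$

which is the integral kernel of $W^k$. Paths that visit the waypoint and end elsewhere have mass $O(1/a)$, and the ordinary paths are tight. Assumption 1 now yields $nhf(x_0)\sum_{i\ge1}w_i(x)^2\to\int K_{M,v}^2$.

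The same division of paths gives

$$
\sum_{i\ge1}|w_i(x)||X_i-x|=O(h)+O(hL/a)=O(h),
$$

because $L/a=LK(L)\le1/2$. With (1) and the variance limit, this proves (2). ∎

### B. Proof of Theorem 2(a)

The theorem of Sparre Andersen (1954) states that, for every symmetric continuous step distribution,

$$
\mathbb P(Z_1>0,\dots,Z_j>0)=p_j:=\binom{2j}{j}4^{-j}.
$$

Hence $W^k1(0+)=p_{k-1}$. If $A$ has the arcsine law on $[0,1]$, then $p_j=\mathbb EA^j=\mathbb E(1-A)^j$. By (3),

$$
1-r_M(0+)=\mathbb E\,\frac{1-(1-A)^N}{A}=\sum_{j=0}^M\mathbb E(1-A)^j=\sum_{j=0}^Mp_j=(2M+1)p_M.
$$

The last equality follows by induction, and Stirling's formula gives the asymptotics. ∎

### C. An exact formula for the profile

From now on, assume the hypotheses of Theorem 2(b) or of Theorem 3. Put

$$
t=\frac\omega\kappa,\qquad \psi(\omega)=\frac{\pi t}{\sinh\pi t},\qquad \nu(s)=\frac{2}{\kappa(e^{2\pi s/\kappa}-1)}\le\frac1{\pi s}.
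$$

For even functions $g$, define

$$
Hg(\omega)=\frac2\kappa\int_0^\omega g+\int_0^\infty\nu(s)\{g(\omega-s)-g(\omega+s)\}\,ds.
$$

For $\kappa=\infty$, read $\psi=1$ and $\nu(s)=1/(\pi s)$, so that $H$ is the Hilbert transform. For $\zeta\notin[-1,0]$, use the principal logarithm to set

$$
\ell_\zeta=\log(1+\hat K/\zeta),\qquad \Phi_\zeta=\exp\big[\tfrac12\{\ell_\zeta(0)-\ell_\zeta-iH\ell_\zeta\}\big].
$$

**Lemma 1.** *Let $\varphi_M(\omega)=-\int e^{i\omega v}\,dr_M(v)$. For any positively oriented simple contour around $[-1,0]$,*

$$
\varphi_M(\omega)=\frac{\psi(\omega)}{2\pi i}\oint(1+\zeta)^M\Phi_\zeta(\omega)\frac{d\zeta}\zeta. \tag{6}
$$

*If $\kappa=\infty$, then also*

$$
\hat K_{M,0+}=\frac{\hat K}{2\pi i}\oint(1+\zeta)^Ne^{-(\ell_\zeta+iH\ell_\zeta)/2}\frac{d\zeta}{\zeta^2}. \tag{7}
$$

*Proof.* The classical integral

$$
2\int_0^\infty\nu(s)\sin(sy)\,ds=\coth(\kappa y/2)-\frac2{\kappa y}
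$$

shows that $H$ maps $\cos(\omega y)$ to $\sin(\omega y)\coth(\kappa y/2)$. By symmetry of $Z_k$,

$$
B_k(\omega):=\mathbb E\,\frac{e^{i\omega Z_k}-1}{1-e^{-\kappa Z_k}}=\tfrac12\{\hat K^k-1+iH(\hat K^k)\}(\omega). \tag{8}
$$

For $\kappa=\infty$, read $\coth(\kappa y/2)$ as $\operatorname{sgn}y$ and $(1-e^{-\kappa y})^{-1}$ as $\mathbf 1_{y>0}$. Define $q_j(\omega)$ by the power series identity

$$
\sum_{j\ge0}q_j\xi^j=\exp\sum_{k\ge1}\frac{\xi^k}{k}(1+B_k). \tag{9}
$$

We claim that $W^{j+1}1$ has Fourier–Stieltjes transform $\psi q_j$.

For $\kappa=\infty$, symmetry gives $W^{j+1}1(v)=\mathbb P(\max_{0\le l\le j}Z_l<v)$. The claim is then the identity of Spitzer (1956):

$$
\sum_{j\ge0}\xi^j\,\mathbb Ee^{i\omega\max_{l\le j}Z_l}=\exp\sum_{k\ge1}\frac{\xi^k}k\mathbb Ee^{i\omega Z_k^+},\qquad|\xi|<1.
$$

Let $\kappa<\infty$. The expectation defining $B_k$ is analytic for $-\kappa<\operatorname{Im}\omega<2\kappa$, and is $O(1+|\omega|)$ on closed substrips. Directly from its definition,

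$$
B_k(\omega+i\kappa)=B_k(\omega)-\hat K(\omega)^k,\qquad |\operatorname{Im}\omega|<\kappa.
$$

The shift by $i\kappa$ therefore multiplies (9) by $1-\xi\hat K(\omega)$. That is,

$$
q_j(\omega+i\kappa)=q_j(\omega)-\hat K(\omega)q_{j-1}(\omega).
$$

Since $q_j(0)=1$, we have $q_j(i\kappa)=0$ for $j\ge1$.

For $0<\operatorname{Im}\omega<\kappa$, the transform of $\theta$ is $\hat\theta(\omega)=i\psi(\omega)/\omega$. Its continuation has a simple pole at $i\kappa$ and satisfies $\hat\theta(\omega+i\kappa)=-\hat\theta(\omega)$. Define

$$
F_j(v)=\frac1{2\pi}\int_{\operatorname{Im}\omega=\kappa/2}e^{-i\omega v}q_j(\omega)\hat\theta(\omega)\,d\omega.
$$

The integrand decays exponentially, and $F_0=\theta$. For $j\ge1$, move the line to $\operatorname{Im}\omega=3\kappa/2$. The zero of $q_j$ cancels the pole, so

$$
F_j=-e^{\kappa v}(F_j-K*F_{j-1}).
$$

This says $F_j=WF_{j-1}$, and hence $F_j=W^{j+1}1$. Differentiating in $v$ and moving the line to the real axis proves the claim.

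For real $\omega$ and $\xi=-1/\zeta$ with $|\zeta|>1$, formula (8) shows that (9) equals $\zeta(1+\zeta)^{-1}\Phi_\zeta$. By residues,

$$
\sum_{k=1}^N\alpha_kq_{k-1}=\frac1{2\pi i}\oint_{|\zeta|=2}(1+\zeta)^N\sum_{j\ge0}q_j(-\zeta)^{-j}\,\frac{d\zeta}{\zeta^2}. \tag{10}
$$

With (3) and analyticity in $\zeta$, this proves (6).

For $\kappa=\infty$, we have $W^kg(0+)=\mathbb E[g(Z_k);\,Z_1,\dots,Z_{k-1}>0]$. The Spitzer–Baxter identity (Baxter 1958; Feller 1971, Section XVIII.3) states that, for $|\xi|<1$,

$$
\sum_{j\ge0}\xi^j\,\mathbb E[e^{i\omega Z_j};Z_1,\dots,Z_j>0]=\exp\sum_{k\ge1}\frac{\xi^k}k\mathbb E[e^{i\omega Z_k};Z_k>0].
$$

By (8), the right side is $e^{-(\ell_\zeta+iH\ell_\zeta)/2}$. The final unrestricted step contributes a factor $\hat K$. The residue calculation (10) now gives (7). ∎

**Choice of contour.** Fix $0<\delta\le\pi/8$ and let $M$ be large. The contour $\mathcal C$ consists of:

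- the arc $|\zeta|=1/M$, $|\arg\zeta|\le\pi/2+\delta$;
- the two segments $\arg\zeta=\pm(\pi/2+\delta)$, $1/M\le|\zeta|\le\sin\delta$;
- the outer arc $1+\zeta=e^{i\tau}\cos\delta$, $\delta\le\tau\le2\pi-\delta$.

For $\zeta\in\mathcal C$ and $0\le y\le1$, with constants depending on $\delta$,

$$
|1+\zeta|^M\le Ce^{-cM|\zeta|},\qquad|\zeta+y|\ge c(|\zeta|+y). \tag{11}
$$

Moreover, $\operatorname{Im}\ell_\zeta$ lies between $0$ and $\arg(1+1/\zeta)$, and

$$
|\arg(1+1/\zeta)|\le\pi/2+\delta. \tag{12}
$$

On the outer arc, (12) holds because the arc avoids the open disc with diameter $[-1,0]$. On the other parts, $|\arg(1+1/\zeta)|\le|\arg\zeta|$. From (11) we obtain

$$
\oint_{\mathcal C}|1+\zeta|^M(1+|\log M\zeta|)\frac{|d\zeta|}{|\zeta|}\le C,\qquad |\Phi_\zeta|\le\frac{C\,e^{(H\operatorname{Im}\ell_\zeta)/2}}{(M^{-1}+\hat K)^{1/2}}. \tag{13}
$$

### D. Proof of Theorem 2(b)

Take $\delta=\pi/8$. We first use Zygmund's argument for conjugate functions (Zygmund 1959, Chapter VII). By (12), $g=\operatorname{Im}\ell_\zeta$ is within $5\pi/16$ of a constant $\bar g$. The function $g+iHg$ extends analytically to the upper half-plane, and the extension is real on the imaginary axis because $g$ is even.

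The real part of $\cos\{\tfrac32(g+iHg-\bar g)\}$ is therefore a positive harmonic function that is at most one on that axis. Its boundary values are at least $\cos(15\pi/32)\cosh(\tfrac32Hg)$. Consequently, uniformly in $y>0$, $M$ and $\zeta\in\mathcal C$,

$$
\int e^{\frac32|H\operatorname{Im}\ell_\zeta(\omega)|}\frac{y\,d\omega}{y^2+\omega^2}\le C. \tag{14}
$$

*Overshoot.* By (6), (13) and (14),

$$
\int_{y\le|\omega|\le2y}|\varphi_M(\omega)|\frac{d\omega}{|\omega|}\le C\sqrt M\qquad(y>0). \tag{15}
$$

Let $R_j$ be the restriction of $r_j$ to $(0,\infty)$, so that $R_0=0$. The function $r_j$ equals one on the negative half-line and jumps by $-c_j$ at zero. Thus, on $(0,\infty)$,

$$
R_{j+1}=(I-W)R_j-K*(1-\theta),\qquad R_{j+1}'=(I-W)R_j'+c_jK.
$$

Since $0\le\hat K\le1$, the operator $I-W$ is a contraction on $L^2(0,\infty)$. Hence

$$
F(v)=\{r_M(v)-r_M(0+)e^{-v}\}\mathbf 1_{v>0}
$$

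satisfies $\|F\|_2+\|F'\|_2\le CM^2$. By the Cauchy–Schwarz inequality, the regions $|\omega|<M^{-4}$ and $|\omega|>M^4$ contribute $O(1)$ to $\int|\hat F|$. Also,

$$
\hat F(\omega)=\frac{\varphi_M(\omega)-1}{i\omega}-\frac{r_M(0+)}{1-i\omega}.
$$

By (15), each of the remaining $O(\log M)$ dyadic blocks contributes $O(\sqrt M)$. Fourier inversion gives $\Omega_M=O(\sqrt M\log M)$.

*Variance.* Substitute $\zeta=z/M$ in (7). Then

$$
M^{-1/2}e^{iH\ell_{1/M}/2}\hat K_{M,0+}=\frac1{2\pi i}\oint_{M\mathcal C}(1+z/M)^NJ_{M,z}\frac{dz}{z^2}, \tag{16}
$$

where

$$
J_{M,z}=M^{1/2}\hat K\,(1+M\hat K/z)^{-1/2}e^{-iH(\ell_{z/M}-\ell_{1/M})/2}.
$$

The exponential on the left of (16) has modulus one. The function $\hat K$ is entire, so its zeros are isolated. For fixed $z$,

$$
\ell_{z/M}-\ell_{1/M}+\log z=\log\frac{z/M+\hat K}{1/M+\hat K}
$$

is uniformly bounded, and tends to zero in $C^1$ near every point where $\hat K>0$.

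Here $H$ annihilates constants. On even functions it has the kernel $2\omega/\{\pi(\omega^2-s^2)\}$, $s>0$, which is integrable at infinity. It follows that $H(\ell_{z/M}-\ell_{1/M})\to0$ almost everywhere. Hence $J_{M,z}\to z^{1/2}\hat K^{1/2}$ almost everywhere.

By (11),

$$
|J_{M,z}|^2\le C|z|\,\hat K\,e^{H\operatorname{Im}\ell_{z/M}}.
$$

Apply (14) with $y=1$ and use $\hat K\le C/(1+\omega^2)$. This gives $\|J_{M,z}\|_2\le C|z|^{1/2}$ on the whole contour. It also shows that the exponential factor is uniformly integrable for the finite measure $\hat K\,d\omega$. The convergence of $J_{M,z}$ therefore holds in $L^2$.

By (11) and dominated convergence in $z$, the expression (16) converges in $L^2$ to

$$
\frac{\hat K^{1/2}}{2\pi i}\int e^zz^{-3/2}\,dz=\frac{\hat K^{1/2}}{\Gamma(3/2)}.
$$

This is Hankel's integral, the contribution of the outer arc being exponentially small. Plancherel's theorem gives

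$$
\frac1M\int K_{M,0+}^2\to\frac4\pi\cdot\frac1{2\pi}\int\hat K=\frac{4K(0)}\pi.\qquad∎
$$

### E. Proof of Theorem 3

*Step 1: Regularity.* Every derivative of $\hat K$ is bounded. On a unit interval, the Landau–Kolmogorov inequality gives, in supremum norms and for $j<p$,

$$
\|\hat K^{(j)}\|\le C_p\big(\|\hat K\|+\|\hat K\|^{1-j/p}\|\hat K^{(p)}\|^{j/p}\big).
$$

Take $p$ large and use $\hat K(\omega)=e^{-(b+o(1))|\omega|}$. For every $\epsilon>0$, we obtain $|\hat K'|+|\hat K''|\le C_\epsilon e^{\epsilon|\omega|}\hat K$.

For $\zeta\in\mathcal C$, put $g_\zeta=\ell_\zeta+\log\zeta$, which is a logarithm of $\zeta+\hat K$. Put also $g_0=\log\hat K$. By (11), uniformly in $M$ and $\zeta\in\mathcal C\cup\{0\}$,

$$
|g_\zeta(\omega)|\le C(1+|\omega|),\qquad|g_\zeta'|+|g_\zeta''|+|(Hg_\zeta)'|\le C_\epsilon e^{\epsilon|\omega|}. \tag{17}
$$

The bound for $(Hg_\zeta)'$ follows by differentiating the definition of $H$, since $\nu$ decays exponentially and $\nu(s)\le1/(\pi s)$. Because $H1=2t$,

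$$
\Phi_\zeta=\zeta^{it}G_\zeta,\qquad G_\zeta=\exp\big[\tfrac12\{g_\zeta(0)-g_\zeta-iHg_\zeta\}\big].
$$

Note that $G_\zeta(0)=1$ and $|G_0|=\hat K^{-1/2}$.

*Step 2: Upper bounds for $\varphi_M$.* For $|\omega|\le1$, we have $G_\zeta=1+O(|\omega|)$ by (17), and $(M\zeta)^{it}=1+O(|\omega\log M\zeta|)$. Thus (6) and (13) give, uniformly in $M$,

$$
M^{it}\varphi_M(\omega)=1+O(|\omega|),\qquad|\omega|\le1. \tag{18}
$$

For all $\omega$, (12) and (17) give

$$
\begin{aligned}
|H\operatorname{Im}\ell_\zeta|&\le(\pi+2\delta)|t|+\int_0^1\frac{\min(\pi,C_\epsilon se^{\epsilon|\omega|})}{\pi s}\,ds+C\\
&\le(\pi+2\delta)|t|+\epsilon|\omega|+C_\epsilon'.
\end{aligned}
$$

Combine this with (13) and $\psi\le C(1+|t|)e^{-\pi|t|}$. Since $\delta$ can be arbitrarily small, for every $\epsilon>0$ and all large $M$,

$$
|\varphi_M(\omega)|\le C_\epsilon\, e^{\epsilon|\omega|-\pi|\omega|/(2\kappa)}\min(M,e^{b|\omega|})^{1/2}. \tag{19}
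$$

*Step 3: Asymptotics of $\varphi_M$.* Fix $\beta>0$ with $\eta:=1-\beta b>0$. We show that, uniformly for $|\omega|\le\beta\log M$,

$$
\varphi_M(\omega)=\Gamma(1+it)\,M^{-it}G_0(\omega)\{1+o(1)\}. \tag{20}
$$

Choose $\beta'>\beta$ with $\beta'b\le1-\eta/2$. Consider first $\zeta\in\mathcal C$ with $|\zeta|\le M^{-1+\eta/4}$. On $|\omega|\le\beta'\log M$, the function $g_\zeta-g_0=\log(1+\zeta/\hat K)$ and its derivative are $O(M^{-\eta/5})$. Outside that interval, it is $O(1+|\omega|)$.

The exponential decay of $\nu$ then gives

$$
G_\zeta/G_0=1+O(M^{-\eta'})\qquad(|\omega|\le\beta\log M),
$$

where the exponent $\eta'>0$ does not depend on $\delta$. On the rest of $\mathcal C$, we have $|1+\zeta|^M\le C\exp(-cM^{\eta/4})$, while $\Phi_\zeta$ and $\zeta^{it}G_0$ are bounded by a power of $M$.

Replacing $G_\zeta$ by $G_0$ in (6) therefore causes an error of at most

$$
C\psi\,|G_0|\,M^{-\eta'}e^{(\pi/2+\delta)|t|}. \tag{21}
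$$

In the remaining integral, replace the outer arc by the two radii joining its endpoints to $-1$. The cost is exponentially small in $M$. The loop form of the beta integral gives

$$
\frac1{2\pi i}\int_{-1}^{(0+)}(1+\zeta)^M\zeta^{it-1}\,d\zeta=\frac{M!}{\Gamma(M+1+it)\Gamma(1-it)}=\frac{M^{-it}\{1+o(1)\}}{\Gamma(1-it)}.
$$

This has modulus at least $c(1+|t|)^{-1/2}e^{\pi|t|/2}$. If $\delta$ is chosen with $\delta\beta/\kappa<\eta'$, the error (21) is of smaller order than the main term. The identity $\psi=\Gamma(1+it)\Gamma(1-it)$ now proves (20).

*Step 4: Convergence and upper bounds for the profile.* Fourier inversion gives

$$
r_M(v-\kappa^{-1}\log M)-r_0(v)=\frac1{2\pi}\int e^{-i\omega v}\,\frac{M^{it}\varphi_M(\omega)-\psi(\omega)}{i\omega}\,d\omega. \tag{22}
$$

If $\kappa b<\pi$, then (18) and (19) provide an integrable bound independent of $M$, and (20) gives pointwise convergence. Dominated convergence proves (a).

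If $\kappa b\ge\pi$, integrate (19), splitting at $|\omega|=b^{-1}\log M$. This gives $\|r_M\|_\infty=O(M^{\gamma+\epsilon})$ for every $\epsilon>0$, with $\gamma=0$ when $\kappa b=\pi$. This proves (b) and the upper bound in (c).

*Step 5: The lower bound.* Let $\kappa b>\pi$. Fix $0<\beta<1/b$ and $\epsilon>0$, and put $\omega_*=\beta\log M$ and $\rho=M^{-\epsilon}$. Apply (20) with a slightly larger value of $\beta$. Stirling's formula gives

$$
|\varphi_M(\omega_*)|=M^{\beta b\gamma+o(1)}.
$$

By (17), the logarithmic derivative of the main term in (20) is at most $M^{o(1)}$ in modulus near $\omega_*$. Hence $\varphi_M(\omega)/\varphi_M(\omega_*)\to1$ uniformly for $|\omega-\omega_*|\le\rho$.

Choose an even Schwartz probability density $\chi$ with $\chi(0)>0$ and with $\hat\chi$ supported in $[-1,1]$. Set $\chi_M(v)=\rho\chi(\rho v)$. Away from zero, $r_M$ has Fourier transform $\varphi_M(\omega)/(i\omega)$. Therefore

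$$
\left|\int r_M(v)\chi_M(v)e^{i\omega_*v}\,dv\right|\sim\frac{\rho\chi(0)|\varphi_M(\omega_*)|}{\omega_*}=M^{\beta b\gamma-\epsilon+o(1)}.
$$

On the other hand, (18) and (22) give $\int r_M\chi_M=O(1)$.

For every phase $\tau$, the function $\chi_M(v)\{1+\cos(\omega_*v+\tau)\}$ is a probability density, because $\omega_*>\rho$. Integrate $r_M$ against it, choosing $\tau$ to make the oscillatory term as negative as possible. We obtain

$$
\Omega_M\ge M^{\beta b\gamma-\epsilon+o(1)}-O(1).
$$

Letting $\beta b\uparrow1$ and $\epsilon\downarrow0$ completes the proof. ∎

## References

Baxter, G. (1958). "An operator identity." *Pacific J. Math.*, 8, 649–663.

Bühlmann, P., and Yu, B. (2003). "Boosting with the $L_2$ loss: Regression and classification." *J. Amer. Statist. Assoc.*, 98, 324–339.

Chang, F., and Braun, W. J. (2026). "Bias reduction for local polynomial derivative estimation." arXiv:2608.13672.

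Chen, H., Braun, W. J., and Shi, X. (2025). "Iterated data sharpening." *J. Comput. Graph. Statist.*

Cherskii, Yu. I. (1970). "A normally solvable equation of smooth transition." *Dokl. Akad. Nauk SSSR*, 190(1), 57–60.

Choi, E., Hall, P., and Rousson, V. (2000). "Data sharpening methods for bias reduction in nonparametric regression." *Ann. Statist.*, 28, 1339–1355.

Cornillon, P.-A., Hengartner, N., and Matzner-Løber, E. (2008). "Recursive bias estimation and $L_2$ boosting." arXiv:0801.4629.

Di Marzio, M., and Taylor, C. C. (2008). "On boosting kernel regression." *J. Statist. Plann. Inference*, 138, 2483–2498.

Du, S., Chen, Y., Yang, W., Li, Q., and Shi, X. (2026). "Adaptive kernel regression for constrained route alignment: Theory and iterative data sharpening." arXiv:2601.01344.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

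Park, B. U., Lee, Y. K., and Ha, S. (2009). "$L_2$ boosting in kernel regression." *Bernoulli*, 15, 599–613.

Sparre Andersen, E. (1954). "On the fluctuations of sums of random variables II." *Math. Scand.*, 2, 195–223.

Spitzer, F. (1956). "A combinatorial lemma and its application to probability theory." *Trans. Amer. Math. Soc.*, 82, 323–339.

Tukey, J. W. (1977). *Exploratory Data Analysis*. Addison-Wesley.

Zygmund, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge University Press.
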